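# A Short Proof that Model Minimization Is Tractable for Head-Elementary-Set-Free CNF Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angiulli, Ben-Eliyahu-Zohary, Fassetti and Palopoli proved that, given a head-elementary-set-free (HEF) CNF theory and one of its models, a minimal model contained in that model can be computed in polynomial time. We give a short, self-contained proof. Among the proper subsets of the current model that are closed under unit propagation, choose a maximal one greedily. If the theory is HEF, this subset is again a model. Repeating the step minimizes the model in time $O(nm)$, where $n$ is the number of atoms and $m$ is the size of the theory. Given a model of an arbitrary CNF theory, the same algorithm returns either a minimal model, or a model together with a witness that the theory is not HEF.

## 1. Introduction

Circumscription [13] and the stable model semantics [12] both single out those models of a theory in which no set of true atoms can be dispensed with. Such minimal models are hard to compute with: even deciding whether a given model of a CNF theory is minimal is coNP-complete [6]. This has prompted a search for tractable classes of theories.

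Ben-Eliyahu-Zohary and Palopoli [5] showed how to find a minimal model of a positive *head-cycle-free* (HCF) theory [4] in polynomial time. Gebser, Lee and Lierler [9, 10, 11] introduced the strictly larger class of *head-elementary-set-free* (HEF) logic programs, whose recognition is coNP-complete [8]. Angiulli, Ben-Eliyahu-Zohary, Fassetti and Palopoli [1] then proved that a given model of an HEF CNF theory can be minimized in polynomial time. They also gave an algorithm for positive theories that achieves this without knowing whether its input is HEF. HEF theories later served as a tractable case in their decomposition methods [2].

The proof in [1] passes to a simplified theory and shows that this preserves both the HEF property and the sets of atoms that may be erased. It then normalizes the model until every atom of the simplified theory occurs in a Horn clause. Finally, it finds a *super-elementary* set by repeatedly building *elementary subgraphs* and removing strongly connected components. The last step relies on a characterization theorem from [9].

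We prove the same results without any of these constructions. The algorithm uses only unit propagation and model testing. The HEF hypothesis enters through a single lemma, which is checked directly against the definition.

Section 2 fixes the terminology and relates the proof to earlier work. Section 3 presents the algorithm, and Section 4 proves the main theorem. Section 5 treats theories that need not be HEF, and Section 6 concludes.

## 2. Problems and contributions

### 2.1. Preliminary definitions

A *clause* is written $H\leftarrow B$, where the *head* $H$ and the *body* $B$ are finite sets of atoms, possibly empty. A *CNF theory* $\Pi$ is a finite set of clauses. It is *positive* if no head is empty. We write $\mathit{atom}(\Pi)$ for its set of atoms, $n$ for their number, and $m$ for the total number of atom occurrences in $\Pi$.

A clause $H\leftarrow B$ is *false* in a set $X\subseteq \mathit{atom}(\Pi)$ if $B\subseteq X$ and $H\cap X=\emptyset$. The set $X$ is a *model* of $\Pi$ if no clause of $\Pi$ is false in it. A model is *minimal* if none of its proper subsets is a model.

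### 2.2. Problems

We consider the three problems studied in [1].

- *Model minimization:* given $\Pi$ and a model $M$, find a minimal model contained in $M$.
- *Minimal model checking:* given $\Pi$ and a model $M$, decide whether $M$ is minimal.
- *Minimal model finding:* given $\Pi$, find a minimal model.

### 2.3. Contributions and earlier work

Theorem 4.1 below solves model minimization in polynomial time for every HEF theory, positive or not. This is the main result of [1, Theorem 4.5], obtained here with a different algorithm. Corollary 4.1 covers checking for HEF theories and finding for positive HEF theories. Theorem 5.1 recovers the guarantee of [1, Theorem 5.2] for theories not known to be HEF. Proposition 3.1 adds the bound $O(nm)$, whereas [1] leaves the polynomial unspecified.

Several ingredients are known.

- Repeated elimination of atoms, and the Horn clauses that we propagate, come from [5, 1].
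- The idea behind Lemma 4.1 is that minimal nonempty unfounded sets are elementary. It appears in [3, 9] and [11, Theorem 2], and has counterparts in [1, Lemmas 4.4 and 4.5].
- For HEF programs, [10] already gives an algorithm that finds an elementary set whose loop formula is violated. It too works with elementary subgraphs. Tractability of checking also follows from [10].
- The greedy construction of a maximal proper closed set is standard for closure systems. See [14, Section 4] for a recent instance.

Our contribution is to combine the last construction with the idea behind Lemma 4.1, in the original theory. Maximality alone makes the erased set elementary, so elementary sets never have to be recognized and the theory never has to be transformed. None of the cited results is assumed in our proofs.

## 3. A greedy elimination algorithm

Within a model $M$, a clause with exactly one head atom in $M$ behaves like a Horn clause. We consider the sets that satisfy all such clauses.

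**Definition 1 (Closed set, coatom).** Let $M$ be a model of $\Pi$. A set $X\subseteq M$ is *closed in $M$* if every clause $H\leftarrow B$ of $\Pi$ satisfies
$$B\subseteq X \ \text{ and }\ H\cap M=\{h\}\quad\Longrightarrow\quad h\in X. \tag{1}$$
A *coatom* of $M$ is an inclusion-maximal set among the closed proper subsets of $M$.

For $X\subseteq M$, let $\mathrm{cl}_M(X)$ be obtained from $X$ by adding the atom $h$ of a violated instance of (1) until none remains. This is *unit propagation*, and it takes polynomial time. The result is closed. By induction on the additions, it is contained in every closed superset of $X$.

**Property 3.1.** *If $\mathrm{cl}_M(\emptyset)=M$, then $M$ is a minimal model.*

*Proof.* A model $X\subseteq M$ satisfies (1), since $B\subseteq X$ implies $\emptyset\ne H\cap X\subseteq H\cap M$. Hence $X\supseteq\mathrm{cl}_M(\emptyset)=M$. ∎

The algorithm keeps replacing the model by one of its coatoms.

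```
Algorithm 1.   Input: a CNF theory Π and a model M of Π

1  loop
2      N := cl_M(∅)
3      if N = M then return M and "success"
4      for each a ∈ M do
5          if cl_M(N ∪ {a}) ≠ M then N := cl_M(N ∪ {a})
6      if N is not a model of Π then return M and "failure"
7      M := N
```

**Lemma 3.1.** *Whenever line 6 is reached, $N$ is a coatom of $M$.*

*Proof.* During lines 4–5, the set $N$ only grows, and it remains closed and different from $M$. Let $X$ be a closed set strictly containing the final $N$, and take $a\in X\setminus N$. When $a$ was tried, the current set $N'\subseteq N$ satisfied $\mathrm{cl}_M(N'\cup\{a\})=M$, since otherwise $a$ would have been added. As $X$ is closed and contains $N'\cup\{a\}$, we get $X=M$. ∎

**Theorem 3.1 (Correctness).** *Given any CNF theory and a model of it, Algorithm 1 stops in polynomial time and returns a model contained in the given one. If it reports success, the returned model is minimal.*

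*Proof.* By the test in line 6, $M$ is always a model, and it shrinks strictly in line 7. So there are at most $n+1$ rounds, each with at most $n+1$ closures and one model test. The last claim is Property 3.1. ∎

The following sharper bound is not needed for tractability.

**Proposition 3.1 (Cost).** *Algorithm 1 can be implemented in time $O(nm)$.*

*Proof.* We propagate with counters, as in [7]. In each round, every clause with $B\subseteq M$ and $|H\cap M|=1$ stores $|B\setminus N|$. Inserting an atom into $N$ decrements the counters of the clauses that have it in their body. A zero counter triggers the insertion of the head atom, unless it is already present. An insertion thus costs time proportional to the number of occurrences of the atom.

In line 5, skip $a$ if it already belongs to $N$. Otherwise insert it, propagate, and undo these insertions if $|N|$ reaches $|M|$.

The insertions that are kept involve each atom at most once per round. Together with the initialization and line 6, they cost $O(m)$ per round.

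A trial that is undone also costs $O(m)$. Its atom $a$ is not in the coatom produced in that round, for otherwise the coatom would contain $\mathrm{cl}_M(N\cup\{a\})=M$. So $a$ leaves $M$ in line 7, unless the algorithm stops first. Hence at most $n$ trials are undone in the entire run. With at most $n+1$ rounds, the total is $O(nm)$. ∎

## 4. Model minimization on HEF CNF theories

### 4.1. Head-elementary-set-free theories

The following definitions are those of [9, 10], in the form used in [1].

**Definition 2 (Outbound set, elementary set).** Let $Z\subseteq E\subseteq\mathit{atom}(\Pi)$. The set $Z$ is *outbound* in $E$ if some clause $H\leftarrow B$ of $\Pi$ satisfies
$$H\cap Z\neq\emptyset,\qquad H\cap(E\setminus Z)=\emptyset,\qquad B\cap Z=\emptyset,\qquad B\cap(E\setminus Z)\neq\emptyset .$$
A nonempty set $E$ is *elementary* if each of its nonempty proper subsets is outbound in $E$.

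**Definition 3 (HEF theory).** The theory $\Pi$ is *HEF* if $|H\cap E|\le 1$ for every clause $H\leftarrow B$ of $\Pi$ and every elementary set $E$.

### 4.2. Coatoms are models

**Lemma 4.1.** *Let $M$ be a model of a CNF theory $\Pi$, let $N$ be a coatom of $M$, and put $E=M\setminus N$. Then:*

1. *$E$ is elementary;*
2. *every clause that is false in $N$ has at least two head atoms in $E$.*

*In particular, if $\Pi$ is HEF, then $N$ is a model of $\Pi$.*

*Proof.* For part 1, note that $E\ne\emptyset$, and let $\emptyset\ne Z\subsetneq E$. The set $M\setminus Z$ lies strictly between $N$ and $M$, so it is not closed. Thus some clause $H\leftarrow B$ has
$$B\subseteq M\setminus Z,\qquad H\cap M=\{h\},\qquad h\in Z .$$
This gives the first three conditions of Definition 2. Since $N$ is closed and $h\notin N$, we have $B\not\subseteq N$. But $B\subseteq M\setminus Z=N\cup(E\setminus Z)$, so $B$ meets $E\setminus Z$. This is the fourth condition.

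For part 2, suppose $B\subseteq N$ and $H\cap N=\emptyset$. Then $H\cap E=H\cap M$. This set is nonempty because $M$ is a model, and it is not a singleton because $N$ is closed. ∎

### 4.3. The main theorem

**Theorem 4.1.** *Given an HEF CNF theory $\Pi$ and a model $M$ of $\Pi$, Algorithm 1 computes in polynomial time a minimal model of $\Pi$ contained in $M$.*

*Proof.* By Lemmas 3.1 and 4.1, the set $N$ tested in line 6 is always a model. So the algorithm never reports failure, and Theorem 3.1 applies. ∎

**Corollary 4.1.** *Minimal model checking for HEF theories and minimal model finding for positive HEF theories are solvable in polynomial time.*

*Proof.* A model is minimal exactly when Algorithm 1 returns it unchanged. If $\Pi$ is positive, then $\mathit{atom}(\Pi)$ is a model from which to start. ∎

In the terminology of [1], $\mathrm{cl}_M(\emptyset)$ is the *steady set*. On HEF theories, lines 2–5 define an *eliminating operator*: return $\emptyset$ if the test in line 3 holds, and $M\setminus N$ otherwise. This operator can replace $\xi_{\rm HEF}$ in the Generalized Elimination Algorithm of [1].

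**Example 1.** Consider four clauses taken from an example in [1]:
$$\Pi=\{\,b\leftarrow a;\quad c\leftarrow a;\quad a\leftarrow b,c;\quad b,c\leftarrow\,\}.$$
The only body that contains $c$ also contains $b$. Hence, whenever $E\supseteq\{b,c\}$, the set $E\setminus\{c\}$ is not outbound in $E$. So $\Pi$ is HEF.

Start from $M=\{a,b,c\}$. The set $\mathrm{cl}_M(\emptyset)=\emptyset$ is closed but is not a model, so maximality matters in Lemma 4.1. Scanning alphabetically, line 5 rejects $a$, accepts $b$ and rejects $c$. The coatom $\{b\}$ is a model. In the next round, the last clause has $b$ as its only head atom in $M=\{b\}$, and line 3 returns $\{b\}$.

## 5. Beyond HEF

Algorithm 1 never tests the HEF property, so it can be run on any theory. A failure comes with an explanation.

**Theorem 5.1.** *Let $\Pi$ be any CNF theory with a given model; if $\Pi$ is positive, this may be $\mathit{atom}(\Pi)$. Algorithm 1 stops in time $O(nm)$ with a model contained in the given one. Moreover, one of the following holds:*

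1. *it reports success, and the returned model is minimal;*
2. *it reports failure, and the final set $M\setminus N$ is an elementary set containing two atoms of one head, so that $\Pi$ is not HEF.*

*Proof.* Theorem 3.1 and Proposition 3.1 give everything except the second alternative. On failure, $N$ is a coatom by Lemma 3.1, and some clause is false in $N$. Apply Lemma 4.1. ∎

**Example 2.** Both outcomes occur on non-HEF theories. We use two theories from [1]:
$$\mathcal P=\{\,a\leftarrow;\quad b,c\leftarrow a;\quad c\leftarrow b;\quad b\leftarrow c\,\},$$
$$\mathcal Q=\{\,a\leftarrow;\quad b,c,d\leftarrow a;\quad c\leftarrow b;\quad b\leftarrow c;\quad d\leftarrow c\,\}.$$
In each, $\{b,c\}$ is elementary and lies in a head, so neither is HEF. Start from the set of all atoms. In both cases $\mathrm{cl}_M(\emptyset)=\{a\}$, and adding $b$ or $c$ generates all of $M$.

For $\mathcal P$, the coatom $\{a\}$ is not a model, and the algorithm fails with the witness $\{b,c\}$. For $\mathcal Q$, the only coatom is $\{a,d\}$. It is a model, and the next round certifies that it is minimal.

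As in [1], the class of theories on which success is guaranteed therefore strictly contains the HEF theories. We do not claim that the two algorithms succeed on the same non-HEF inputs.

## 6. Conclusions

Model minimization for HEF theories rests on two facts. A coatom of a model, if one exists, can be found greedily, and the atoms it omits form an elementary set. The HEF condition then makes the coatom a model. This yields the tractability results of [1], with an $O(nm)$ time bound. The question raised in [1] of describing syntactically all theories on which such elimination succeeds is not addressed here.
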